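# On the Diversity Attainable with Few Channel Products in MIMO Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** ChannelNet, a data-driven multi-input multi-output (MIMO) detector of Ye and Liang, uses the channel matrix only through matrix–vector products and is not given the noise power. Its approximation guarantee places no bound on the number of products. In this paper, we determine the best diversity order attainable with $T$ products. We consider i.i.d. Rayleigh fading, square QAM, and fixed numbers of antennas $N_t\le N_r$, and we do not restrict the computation between products. For $1\le T<N_t$, the optimum is $\min\{N_r,1+T(T-1)/2\}$ if the noise power is known. If it is unknown, the optimum is $\min\{N_r,1+\lambda_T\}$, where $\lambda_T\sim4T^2/\pi^2$ is the largest eigenvalue of an explicit matrix. Below the cap $N_r$, a detector without the noise power thus retains asymptotically a fraction $8/\pi^2$ of the diversity. For ChannelNet with feature dimension $d$ and $L$ iterations, the diversity is at most $dL+d^2L(L-1)/2$ whenever $d(L-1)\le N_t-2$. With unrestricted hidden layers, this bound, capped at $N_r$, is attained to leading order in $d$ and $L$ on every finite range of signal-to-noise ratios.

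## I. Introduction

Many scalable MIMO detectors never factor or invert the channel matrix $\mathbf H$. They multiply vectors by $\mathbf H$ and its adjoint and process the results. Approximate message passing (AMP) [2] works in this way, and so does ChannelNet [1], which learns the processing from data. ChannelNet also dispenses with the noise power.

Ye and Liang [1] show that a sufficiently large ChannelNet approximates the maximum likelihood (ML) detector outside an event of any prescribed probability $\delta$. They leave guarantees for models of limited size open. The dependence on $\delta$ matters, because the ML error probability decays with the signal-to-noise ratio (SNR) as $\mathrm{SNR}^{-N_r}$, and a larger $\delta$ may destroy this behavior.

Two benchmarks are immediate. With $T$ products, a detector can read $T$ rows of $\mathbf H$ and obtain diversity $T$. With $N_t$ products, it can read all columns and obtain the full diversity $N_r$. We show that diversity can in fact grow quadratically in $T$. The optimal growth depends on whether the noise power is known, although the ML rule itself does not use it.

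Our contributions, for i.i.d. Rayleigh fading and square quadrature amplitude modulation (QAM), are the following.

- We find the exact optimal diversity for every number of products, with and without the noise power. For example, if $N_r\ge N_t\ge4$, three products give diversity $4$ with it and $2+\sqrt3$ without it.
- We deduce that full diversity takes $\min\{N_t,\sqrt{2N_r}\}+O(1)$ products in the first case and $\min\{N_t,\frac\pi2\sqrt{N_r}\}+O(1)$ in the second.
- We bound the error of ChannelNet from both sides. If $N_t\ge\sqrt{2N_r}+2$ and the hidden layers are unrestricted, the least $dL$ that gives full diversity on arbitrarily long SNR ranges is $\sqrt{2N_r}+O(N_r^{1/4})$.

These are high-SNR results at a fixed array size. The constructions use exhaustive search and exact arithmetic between products. They identify the limit imposed by the channel layers and are not proposed as fast algorithms.

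Section II gives the model and earlier work. Section III describes the detectors, Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notation

Vectors and matrices are bold, $(\cdot)^*$ is the conjugate transpose, and $\mathbf e_i$ is a standard basis vector. The orthogonal projections onto a subspace $\mathcal V$ and its complement are $\mathbf P_{\mathcal V}$ and $\mathbf P_{\mathcal V}^\perp$. Spans are complex.

Positive constants $c,C$ may change from line to line. They depend only on the array size, the constellation, and $T$, $d$, $L$. We write $a\lesssim b$ if $a\le Cb\log^C(1/\sigma)$ for all small $\sigma$.

### B. MIMO Detection Problem

Let $2\le N_t\le N_r$ and
$$\mathbf y=\mathbf H\mathbf x+\sigma\mathbf w,\qquad 0<\sigma\le1 .$$
The entries of $\mathbf H\in\mathbb C^{N_r\times N_t}$ and $\mathbf w$ are i.i.d. $\mathcal{CN}(0,1)$. Independently of them, $\mathbf x$ is uniform on $\mathcal C=\mathcal X^{N_t}$, where $\mathcal X$ is a square QAM constellation of size $4,16,64,\dots$. We call the elements of $\mathcal C$ *candidates*.

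The SNR is proportional to $\sigma^{-2}$. With $P_e(\sigma)=\mathbb P(\hat{\mathbf x}\ne\mathbf x)$, the *diversity order* of a detector is
$$\liminf_{\sigma\to0}\frac{\log P_e(\sigma)}{\log\sigma^2}.$$
The symbol error rate lies between $P_e/N_t$ and $P_e$, so it has the same order.

### C. Detectors Built on Channel Products

**Definition 1 ($T$-Product Detector).** A $T$-product detector observes $\mathbf y$, requests $T$ products, and outputs a candidate. Each product is either *forward*, $\mathbf v\mapsto\mathbf H\mathbf v$, or *backward*, $\mathbf u\mapsto\mathbf H^*\mathbf u$. The types, the vectors, and the output are Borel functions of the earlier observations and an independent random seed. The detector is *noise-aware* if these functions may depend on $\sigma$, and *noise-blind* otherwise.

ChannelNet operates on the usual real representations $\mathbf G\in\mathbb R^{N\times K}$ of $\mathbf H$ and $\bar{\mathbf y}\in\mathbb R^N$ of $\mathbf y$, where $N=2N_r$ and $K=2N_t$. Starting from $\mathbf F^{(1)}=\bar{\mathbf y}$ and $\mathbf Z^{(0)}=\mathbf 0$, Algorithm 1 of [1] computes
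$$\mathbf Z^{(t)}=\mathbf Z^{(t-1)}+\mathbf G^{\mathsf T}\Phi^{(t)}(\mathbf F^{(t)}),\qquad \mathbf F^{(t+1)}=\mathbf G\,\Psi^{(t)}(\mathbf Z^{(t)})-\bar{\mathbf y}\mathbf 1_d^{\mathsf T}.\tag{1}$$
The matrices passed through the channel have $d$ columns. The rows of $\Psi^{(L)}(\mathbf Z^{(L)})$ are the final logits, and the largest logit in each row gives the decision.

In ChannelNet-MLP, each processor applies one multi-layer perceptron (MLP) to every row. ChannelNet-Conv adds convolutions across rows. A product with $\mathbf G$ is a forward product, and a product with $\mathbf G^{\mathsf T}$ is a backward product. Both networks are therefore noise-blind detectors with $T=d(2L-1)$.

### D. Earlier Bounds

**First-order methods:** AMP attains the optimal large-system error rate under conditions on the load and the noise [2]. It is also optimal among first-order methods with a fixed number of iterations [3], [4]. Polynomial-time recovery at the ML threshold is studied in [5]. These results let the dimension grow and do not determine the high-SNR exponent of a fixed array.

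**Matrix–vector complexity:** Lower bounds on the number of products are known for eigenvectors [6], regression [7], and linear systems [8]. We use their technique of conditioning on the unobserved part of a random matrix; see [9] for a two-sided Gaussian version. Here it is applied to rare events with a discrete unknown.

**Diversity and complexity:** Elia and Jaldén [10], [11] relate diversity to decoding cost. The closest precedent that we know for a square-root law is the fixed-complexity sphere decoder, which has full diversity when about $\sqrt{N_t}$ layers are searched exhaustively [12]. In these works the decoder is given all of $\mathbf H$. We are not aware of an earlier diversity tradeoff for the number of channel products.

## III. Method

A backward product with $\mathbf e_t$ reveals the $t$-th row $\mathbf h_t$ of $\mathbf H$. A wrong candidate fits this row to within the noise level with probability of order $\sigma^2$. Forward products test the candidates in a subspace against all $N_r$ antennas at once, at a cost of one product per dimension. A detector that uses both types is defeated only when many candidates fit many rows. This is the source of the quadratic growth.

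Define the partial residual
$$r_t(\mathbf z)=\Big(\sum_{\tau\le t}|y_\tau-\mathbf h_\tau\mathbf z|^2\Big)^{1/2}.$$

### A. Adaptive Schedule

Let $\mathbf A_T$ be the $T\times T$ matrix with
$$(\mathbf A_T)_{ij}=\min\{i,j\}\quad(i\ne j),\qquad(\mathbf A_T)_{ii}=0,$$
and let $\lambda_T$ be its largest eigenvalue. Its $j$-th row sum is $\sum_{\tau\le j}(T-\tau)$, so its largest row sum is $T(T-1)/2$.

Let $2\le T<N_t$. After $t$ rows have been read, choose $\mathbf z_{t,1},\mathbf z_{t,2},\dots$ greedily: each minimizes $r_t$ among the candidates outside the span of its predecessors. Put
$$\rho_{t,m}=\min\{1,r_t(\mathbf z_{t,m})\},\qquad\theta_t=\rho_{t,T-t+1},\qquad\Pi_t=\prod_{\tau=1}^t\prod_{m=1}^{T-\tau+1}\rho_{\tau,m},$$
and let $\eta=\sigma\log(1/\sigma)$.

**Algorithm 1.**

1. Read rows $t=1,2,\dots$ until the stopping rule holds.
   - *Noise-aware rule:* $\theta_t>\eta$ or $t=T-1$.
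   - *Noise-blind rule:* $\Pi_t\le\theta_t^{\lambda_T+t}$ or $t=T-1$.
2. Let $\theta=\theta_t$. Let $\mathcal V$ be the span of the first $T-t-1$ vectors $\mathbf z_{t,m}$, and $\mathcal W$ the span of the first $T-t$. Learn $\mathbf H$ on $\mathcal V$ with $T-t-1$ forward products.
3. If some $\mathbf z\in\mathcal C\cap\mathcal V$ has $\|\mathbf y-\mathbf H\mathbf z\|^2\le\theta$, use the last product to learn $\mathbf H$ on $\mathcal W$. Output the minimizer of $\|\mathbf y-\mathbf H\mathbf z\|$ over $\mathcal C\cap\mathcal W$.
4. Otherwise, request $\mathbf H^*\mathbf u$ for the vector $\mathbf u$ defined below. Output the minimizer of $r_t(\mathbf z)^2+|\mathbf u^*(\mathbf y-\mathbf H\mathbf z)|^2$ over $\mathcal C\setminus\mathcal V$.

**The last backward product:** Let $\mathbf R$ project onto the unread coordinates $t+1,\dots,N_r$. Consider the pairs $\mathbf z,\mathbf z'\in\mathcal C\setminus\mathcal V$ with $\mathbf z'=a\mathbf z+\mathbf v$ for some $a\in\mathbb C$ and $\mathbf v\in\mathcal V$. For each such pair, the detector knows
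$$\mathbf q=(\mathbf y-\mathbf H\mathbf z')-a(\mathbf y-\mathbf H\mathbf z)=(1-a)\mathbf y-\mathbf H\mathbf v .$$
It takes a unit vector $\mathbf u$ in the range of $\mathbf R$ such that, for all these pairs,
$$|\mathbf u^*\mathbf q|\ge c_0\|\mathbf R\mathbf q\|,\qquad c_0=\big(4|\mathcal C|\sqrt{N_r}\big)^{-1}.\tag{2}$$
With $2c_0$ in place of $c_0$, a uniformly random $\mathbf u$ violates one of these inequalities with probability at most $|\mathcal C|^2N_r(2c_0)^2<1$. Hence (2) holds on a nonempty open subset of the sphere. The first suitable point of a fixed dense sequence is a Borel choice.

### B. Alternating Schedule

ChannelNet cannot choose the type of its next product. The following noise-blind detector respects its schedule.

**Algorithm 2** (parameters $m,\ell$). For $s=1,\dots,\ell$:

1. Read $m$ further rows, or all remaining rows if there are fewer.
2. Select $m$ candidates in turn. Each minimizes the current partial residual among the candidates outside the span of all those selected so far. Stop selecting if this span is $\mathbb C^{N_t}$.
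3. Apply a forward product to each newly selected candidate.

Finally, output the minimizer of $\|\mathbf y-\mathbf H\mathbf z\|$ among the candidates in the span of the selected ones.

## IV. Diversity Analysis

### A. Main Results

The model of Section II-B is assumed throughout.

**Theorem 1.** *Let $1\le T<N_t$. The largest diversity orders of noise-aware and noise-blind $T$-product detectors are*
$$D_{\rm aware}(T)=\min\Big\{N_r,\ 1+\frac{T(T-1)}2\Big\},\qquad D_{\rm blind}(T)=\min\{N_r,\ 1+\lambda_T\}.$$
*For $T\ge N_t$, both equal $N_r$.*

One matrix governs both answers. Removing the noise power replaces the largest row sum of $\mathbf A_T$ by its largest eigenvalue.

**Corollary 1.** *We have $\lambda_T<T(T-1)/2$ for $T\ge3$, and $\lambda_T=4T^2/\pi^2+O(T)$. The least $T$ that gives diversity $N_r$ is $\min\{N_t,\sqrt{2N_r}\}+O(1)$ for noise-aware detectors and $\min\{N_t,\frac\pi2\sqrt{N_r}\}+O(1)$ for noise-blind detectors.*

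For ChannelNet itself, define
$$D^+=\min\Big\{N_r,\ dL+\frac{d^2L(L-1)}2\Big\},\qquad D^-=\min\Big\{N_r,\ \frac{(d-4)^2(L-11)(L-12)}2\Big\}.$$

**Theorem 2.**

*(a) Suppose that $d(L-1)\le N_t-2$. For every $\sigma\in(0,1]$, every network (1) with Borel processors satisfies $P_e(\sigma)\ge c\sigma^{2D^+}$. This includes ChannelNet-MLP and ChannelNet-Conv, even when trained for that value of $\sigma$.*

*(b) Suppose that $d\ge5$ and $L\ge13$. There is a constant $C$ such that, for every $\sigma_0\in(0,1)$, some ChannelNet-MLP with feature dimension $d$ and $L$ iterations satisfies*
$$P_e(\sigma)\le C\sigma^{2D^-}\qquad\text{for all }\sigma\in[\sigma_0,1].$$
*Its weights and hidden-layer widths may depend on $\sigma_0$, the array size, and the constellation.*

Call $(d,L)$ a *full-diversity size* if the conclusion of (b) holds with $N_r$ in place of $D^-$. Let $\delta(\sigma)$ be the infimum, over ChannelNet-MLP models of size $(d,L)$, of the probability of disagreeing with the ML decision. The next corollary quantifies the ML approximation result of [1] on Rayleigh channels.

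**Corollary 2.**

*(a) Under the hypothesis of Theorem 2(b), $\delta(\sigma)\le C\sigma^{2D^-}$. Under that of Theorem 2(a), if $D^+<N_r$, then $\delta(\sigma)\ge c\sigma^{2D^+}$ for all small $\sigma$.*

*(b) If $N_t\ge\sqrt{2N_r}+2$, the least $dL$ among full-diversity sizes is $\sqrt{2N_r}+O(N_r^{1/4})$.*

### B. Comparison of Detector Classes

Table I lists the optimal orders before the cap $N_r$ is applied.

**Table I.** Optimal diversity with $T<N_t$ products.

| $T$ | 1 | 2 | 3 | 4 | 5 | large $T$ |
|---|---|---|---|---|---|---|
| Noise-aware | 1 | 2 | 4 | 7 | 11 | $T^2/2$ |
| Noise-blind | 1 | 2 | $2+\sqrt3$ | $\approx6.27$ | $\approx9.62$ | $4T^2/\pi^2$ |

**Room for improvement:** When $d$ and $L$ are both large, the uncapped exponents in Theorem 2 are asymptotic to $(dL)^2/2\sim T^2/8$. A noise-blind design with the same number of products can improve this by the factor $32/\pi^2$, and no more. Supplying the noise power raises the factor to $4$.

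**The size used in [1]:** For $(d,L)=(10,20)$, we have $D^-=\min\{N_r,1296\}$. These channel layers therefore suffice for full diversity at every array size tested there. This does not establish full diversity for the trained models of [1], whose hidden layers are small.

**Correlated channels:** Theorem 1 also holds for any fixed nondegenerate Gaussian law of $\mathbf H$, including nonsingular Kronecker models. Such a density lies between constant multiples of two i.i.d. Gaussian densities. Error probabilities obey the same comparison, and the variance of an i.i.d. channel can be removed by scaling.

## V. Conclusion and Future Directions

We determined the optimal diversity for each number of channel products on Rayleigh channels, together with the exact loss caused by not knowing the noise power. ChannelNet with unrestricted hidden layers has the optimal quadratic growth, with a smaller leading constant. It remains open whether these exponents can be attained with polynomial computation between products, and how they change when the products are noisy.

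## Appendix A: Converse Bounds

**Proof Sketch:** We run the detector under a reference law in which $\mathbf y$ is independent of $\mathbf H$, and maintain a list of candidates that explain all of its observations. A forward product removes one member. A backward product preserves the list with a probability that we bound from below. Against a noise-blind detector, the members fit the observations at different precisions, chosen from an eigenvector of $\mathbf A_T$. Every schedule then fails at one of the corresponding noise levels.

We only consider detectors with at most $N_t$ forward and $N_r$ backward products. We may assume that the requested vectors of each type are orthonormal, since orthogonalizing a request, or replacing a redundant one, loses no information. Let $\mathcal V$ and $\mathcal U$ be the spans of the forward and backward requests so far. The *transcript* consists of the seed, $\mathbf y$, and the answers. It determines
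$$\hat{\mathbf H}=\mathbf H-\mathbf P_{\mathcal U}^\perp\mathbf H\mathbf P_{\mathcal V}^\perp .$$

Under the reference law $\mathbb Q$, all entries of $\mathbf y$ and $\mathbf H$ are i.i.d. $\mathcal{CN}(0,1)$. Given the transcript, $\mathbf H-\hat{\mathbf H}$ is then a standard Gaussian map from $\mathcal V^\perp$ to $\mathcal U^\perp$. This follows by induction: in orthonormal bases determined by the past, each product reveals one row or column of this map and leaves the other entries independent.

For a fixed constant $C$, call a candidate $\mathbf z$ *$\sigma$-plausible* if
$$\|\mathbf y\|+\|\hat{\mathbf H}\|_F\le C,\qquad\|\mathbf P_{\mathcal V}^\perp\mathbf z\|\ge1/C,\qquad\|\mathbf P_{\mathcal U}(\mathbf y-\mathbf H\mathbf z)\|\le C\sigma .$$

**Lemma 1.** *Let $E$ be a set of final transcripts, each with exactly $b$ backward products and at least two $\sigma$-plausible candidates. Then $P_e(\sigma)\ge c\sigma^{-2b}\,\mathbb Q(E)$.*

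*Proof.* Write $g_{\boldsymbol\Sigma}$ for the density of $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$. Given $\mathbf x=\mathbf z$, the law of $(\mathbf y,\mathbf H)$ has density $g_{\sigma^2\mathbf I}(\mathbf y-\mathbf H\mathbf z)/g_{\mathbf I}(\mathbf y)$ with respect to $\mathbb Q$. Averaging over $\mathbf H-\hat{\mathbf H}$ gives the density of the transcript:
$$p_{\mathbf z}=\frac{g_{\boldsymbol\Sigma}(\mathbf y-\hat{\mathbf H}\mathbf z)}{g_{\mathbf I}(\mathbf y)},\qquad\boldsymbol\Sigma=\sigma^2\mathbf I+\|\mathbf P_{\mathcal V}^\perp\mathbf z\|^2\,\mathbf P_{\mathcal U}^\perp .$$
If $\mathbf z$ is plausible, then $b$ eigenvalues of $\boldsymbol\Sigma$ equal $\sigma^2$ and the others lie in $[c,C]$. Since $\mathbf P_{\mathcal U}\hat{\mathbf H}=\mathbf P_{\mathcal U}\mathbf H$, the exponent in the numerator is bounded. Thus $p_{\mathbf z}\ge c\sigma^{-2b}$. On $E$, some plausible candidate differs from the output, so
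$$P_e(\sigma)=\frac1{|\mathcal C|}\,\mathbb E_{\mathbb Q}\sum_{\mathbf z\ne\hat{\mathbf x}}p_{\mathbf z}\ge c\sigma^{-2b}\,\mathbb Q(E).\qquad\blacksquare$$

A list of candidates $\mathbf z_1,\dots,\mathbf z_m$ is *$\nu$-regular* if $\|\sum_ia_i\mathbf P_{\mathcal V}^\perp\mathbf z_i\|\ge\nu\|\mathbf a\|$ for all $\mathbf a\in\mathbb C^m$. Sublists inherit this property.

**Lemma 2.** *Condition on a transcript with $\|\mathbf y\|+\|\hat{\mathbf H}\|_F\le C_0$ and a $\nu$-regular list. The following hold under $\mathbb Q$, with positive constants $c,C,\nu'$ that may also depend on $C_0$ and $\nu$.*

*(a) If the next product is forward, one member can be deleted so that the list is $\nu'$-regular afterward. With probability at least $c$, the new $\|\hat{\mathbf H}\|_F$ is at most $C$.*

*(b) Suppose that the next product is backward, with request $\mathbf u$, and let $\delta_1,\dots,\delta_m\in(0,1]$ be tolerances. With probability at least $c\prod_i\delta_i^2$, the new $\|\hat{\mathbf H}\|_F$ is at most $C$ and $|\mathbf u^*(\mathbf y-\mathbf H\mathbf z_i)|\le\delta_i$ for every $i$.*

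*Proof.* Put $\mathbf p_i=\mathbf P_{\mathcal V}^\perp\mathbf z_i$.

(a) Projecting out the new unit request lowers the rank of $(\mathbf p_i)$ by at most one, so some $m-1$ projected vectors remain independent. The best regularity constant among these sublists is positive and continuous in the $\mathbf p_i$ and the request. Compactness gives a uniform $\nu'$. The increment of $\hat{\mathbf H}$ has the norm of a standard Gaussian vector, which is at most $1$ with probability at least $c$.

(b) The row $\mathbf g=\mathbf u^*\mathbf H\mathbf P_{\mathcal V}^\perp$ is standard Gaussian on $\mathcal V^\perp$, and $\hat{\mathbf H}$ increases by $\mathbf u\mathbf g$. We have
$$\mathbf u^*(\mathbf y-\mathbf H\mathbf z_i)=\mathbf u^*(\mathbf y-\hat{\mathbf H}\mathbf z_i)-\mathbf g\mathbf p_i .$$
These $m$ variables are jointly Gaussian, with bounded means and with covariance eigenvalues in $[\nu^2,C]$. Their density is therefore at least $c$ on the unit polydisc. On that polydisc, regularity bounds the component of $\mathbf g$ along the span of the $\mathbf p_i$. The orthogonal component is independent and has norm at most $1$ with probability at least $c$. $\blacksquare$

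Each application below starts on the event $\|\mathbf y\|\le1$, which has constant probability, and uses Lemma 2 a bounded number of times.

**Proof of Theorem 2(a).** First consider a detector that reads all $N_r$ rows. Keep two linearly independent candidates, with tolerance $\sigma$ at each product. Lemmas 1 and 2 give
$$P_e(\sigma)\ge c\sigma^{-2N_r}\sigma^{4N_r}=c\sigma^{2N_r}.\tag{3}$$
This is the classical ML bound, and it applies to every detector. It settles the case $D^+=N_r$.

Otherwise $dL<N_r$. Since $\mathcal C$ spans $\mathbb C^{N_t}$, we can start with $d(L-1)+2$ linearly independent candidates. Delete one at each forward product, and impose tolerance $\sigma$ on all members at each backward product. During the $d$ backward products of iteration $t$, the list has $d(L-t)+2$ members. Two plausible candidates remain at the end. Lemma 1 with $b=dL$ gives $P_e(\sigma)\ge c\sigma^{2n}$, where
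$$n=\sum_{t=1}^Ld\big(d(L-t)+2\big)-dL=D^+.\qquad\blacksquare$$

**Lemma 3.** *Let $1\le T<N_t$ and $0<\beta_1\le\dots\le\beta_T$. Set $\beta_0=\beta_1$ and $(\mathbf A_T\boldsymbol\beta)_0=0$. There is $c>0$, depending also on $\boldsymbol\beta$, with the following property. For every $\epsilon\in(0,1]$ and every noise-blind $T$-product detector, some $j\in\{0,\dots,T-1\}$ satisfies*
$$P_e(\sigma_j)\ge c\,\sigma_j^{\,2(1+(\mathbf A_T\boldsymbol\beta)_j/\beta_j)},\qquad\sigma_j=\epsilon^{\beta_j}.$$

*Proof.* Fix $x_0\in\mathcal X$. Start with the ordered list
$$\mathbf z_0=x_0\mathbf 1,\qquad\mathbf z_i=\mathbf z_0-2x_0\mathbf e_i\quad(1\le i\le T).$$
These vectors are linearly independent because $T<N_t$. The complex affine line through any two of them contains a third candidate. For $\mathbf z_0,\mathbf z_i$, let coordinate $i$ range over $\mathcal X$. For $\mathbf z_i,\mathbf z_k$, let coordinates $(i,k)$ range over $(a,-a)$ with $a\in\mathcal X$.

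*The first $T-1$ products.* At a forward product, apply Lemma 2(a). At the $\tau$-th backward product, delete the first member of the list. Then apply Lemma 2(b), giving tolerance $\epsilon^{\beta_{\tau+p-1}}$ to the member now in position $p$. At most $T+1-\tau$ members are present, so all indices are at most $T$.

Let $j$ be the number of backward products in this phase. Two members survive it. If a survivor had position $p$ at the $\tau$-th backward product, at least $j-\tau$ members ahead of it were deleted later. Hence $\tau+p-1\ge j$, and all of its tolerances were at most $\sigma_j$.

*The last product.* If it is backward, give both survivors tolerance $\sigma_j$. Both are then $\sigma_j$-plausible.

If it is forward, with request $\mathbf v$, bound the increment of $\hat{\mathbf H}$ as in Lemma 2(a), and add a third candidate on the line through the survivors. Residuals are affine in the candidate, so all three satisfy $\|\mathbf P_{\mathcal U}(\mathbf y-\mathbf H\mathbf z)\|\le C\sigma_j$. Before the product, their projections onto $\mathcal V^\perp$ are pairwise linearly independent, so at most one is parallel to $\mathbf v$. By regularity and compactness, two of the candidates have distance at least $c$ from $\mathcal V+\mathbb C\mathbf v$. These two are $\sigma_j$-plausible.

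*The probability.* Let $E$ be the event that all steps succeed, and let $\epsilon^\Lambda$ be the product of all tolerances. Each tolerance is determined before the corresponding answer. Iterated conditioning therefore gives
$$\mathbb E_{\mathbb Q}\big[\mathbb 1_E\,\epsilon^{-2\Lambda}\big]\ge c.\tag{4}$$
Let $b\in\{j,j+1\}$ be the total number of backward products. Then
$$\Lambda\le\sum_{\tau=1}^j\sum_{i=\tau}^T\beta_i+2(b-j)\beta_j=(\mathbf A_T\boldsymbol\beta)_j+(2b-j)\beta_j\le(\mathbf A_T\boldsymbol\beta)_j+(b+1)\beta_j .$$
Split $E$ into at most $2T$ events $E_{j,b}$ according to $(j,b)$. By (4), one of them has
$$\mathbb Q(E_{j,b})\ge c\,\epsilon^{2(\mathbf A_T\boldsymbol\beta)_j+2(b+1)\beta_j}.$$
Lemma 1 at noise level $\sigma_j$ completes the proof. $\blacksquare$

**Proof of the converse in Theorem 1.** The cap $N_r$ follows from (3).

For a noise-aware detector, freeze its rules at the given $\sigma$ and apply Lemma 3 with $\boldsymbol\beta=\mathbf 1$ and $\epsilon=\sigma$. Every $\sigma_j$ equals $\sigma$, so $P_e(\sigma)\ge c\sigma^{2+T(T-1)}$.

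For a noise-blind detector, let $\boldsymbol\beta$ be a positive eigenvector for $\lambda_T$, which exists by the Perron–Frobenius theorem. Its entries satisfy $(\lambda_T+i)\beta_i=\sum_k\min\{i,k\}\beta_k$. Subtracting consecutive equations gives
$$(\lambda_T+i)(\beta_{i+1}-\beta_i)=\sum_{k\ge i+2}\beta_k\ge0 .$$
Thus Lemma 3 applies. Letting $\epsilon\to0$ produces noise levels tending to zero at which $P_e(\sigma)\ge c\sigma^{2(1+\lambda_T)}$. $\blacksquare$

## Appendix B: Achievability in Theorem 1

**Proof Sketch:** We show that Algorithm 1 rarely stops with $\theta$ below the noise level. The last product then contributes one further order of diversity.

We repeatedly use the elementary bound
$$\mathbb P\big(\|\mathbf H(\mathbf x-\mathbf z)\|\le s\text{ for some candidate }\mathbf z\ne\mathbf x\big)\le Cs^{2N_r}.\tag{5}$$
Taking $s=2\sigma\|\mathbf w\|$, conditionally on $\mathbf w$, shows that ML detection has $P_e\le C\sigma^{2N_r}$. This handles $T\ge N_t$. The same argument on a single row handles $T=1$. From now on, $2\le T<N_t$.

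**Lemma 4.** *For $t\le T-1$ and $0<s\le1/2$,*
$$\mathbb P(\Pi_t\le s)\le C\sigma^{-2t}s^2\log^C(1/s).$$

*Proof.* Fix $\mathbf x$, a row $\tau$, and linearly independent candidates $\mathbf z_1,\dots,\mathbf z_m$. The Gaussian variables $\xi_i=y_\tau-\mathbf h_\tau\mathbf z_i$ satisfy
$$\mathbb E\Big|\sum_ia_i\xi_i\Big|^2=\Big\|\sum_ia_i(\mathbf x-\mathbf z_i)\Big\|^2+\sigma^2\Big|\sum_ia_i\Big|^2.$$
On the hyperplane $\sum_ia_i=0$, this form is at least $c\|\mathbf a\|^2$. It is positive definite at $\sigma=1$, so it is at least $c\sigma^2\|\mathbf a\|^2$ everywhere. The covariance determinant is therefore at least $c\sigma^2$, and the joint density is at most $C\sigma^{-2}$.

Now fix a linearly independent tuple of length $T-\tau+1$ for each row $\tau\le t$. Different rows are independent, so every subcollection of the resulting variables has density at most $C\sigma^{-2t}$. The set
$$\Big\{\boldsymbol\xi\in\mathbb C^p:\ \max_i|\xi_i|\le1,\ \prod_i|\xi_i|\le s\Big\}$$
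has volume $\pi^ps^2\sum_{k<p}(\log s^{-2})^k/k!$. Summing over the possible sets of indices with $|\xi_i|\le1$ gives the claimed bound for the event $\prod\min\{1,|\xi_i|\}\le s$.

Finally, $\rho_{\tau,m}\ge\min\{1,|y_\tau-\mathbf h_\tau\mathbf z_{\tau,m}|\}$. A union bound over the tuples finishes the proof. $\blacksquare$

**Lemma 5.** *Let $\mu=T(T-1)/2$ for the noise-aware rule and $\mu=\lambda_T$ for the noise-blind rule. Then*
$$\mathbb P(\theta\le\eta)\lesssim\sigma^{2\mu},\qquad\mathbb P(\theta\le\eta^2)\lesssim\sigma^{2\mu+2}.$$

*Proof.* The number $r_t(\mathbf z_{t,m})$ is the least $r$ for which the candidates with $r_t\le r$ span at least $m$ dimensions. Hence $\rho_{t,m}$ is nondecreasing in both indices.

Put $\gamma_i=\log(1/\theta_i)$ for $i\le T-1$, and $\gamma_T=\gamma_{T-1}$. These numbers are almost surely finite. By monotonicity, $\log(1/\rho_{\tau,T-i+1})\ge\gamma_i$ whenever $\tau\le\min\{i,T-1\}$. Consequently, for $t\le T-1$,
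$$\log(1/\Pi_t)\ge\sum_{i=1}^T\min\{i,t\}\gamma_i=(\mathbf A_T\boldsymbol\gamma)_t+t\gamma_t.\tag{6}$$

*Noise-aware rule.* If $\theta\le\eta$, then the rule stopped at $T-1$ and every $\theta_i\le\eta$. By (6), $\Pi_{T-1}\le\eta^{\mu+T-1}$. If $\theta\le\eta^2$, this improves to $\Pi_{T-1}\le\eta^{\mu+T}$. Lemma 4 gives both claims.

*Noise-blind rule.* We first show that $\Pi_t\le\theta_t^{\lambda_T+t}$ for some $t\le T-1$. Otherwise, (6) gives $(\mathbf A_T\boldsymbol\gamma)_t<\lambda_T\gamma_t$ for all $t\le T-1$. The same holds for $t=T$, because $\gamma_T=\gamma_{T-1}$ implies $(\mathbf A_T\boldsymbol\gamma)_T=(\mathbf A_T\boldsymbol\gamma)_{T-1}$. Since $\mathbf A_T$ is symmetric, the inner product with the positive eigenvector $\boldsymbol\beta$ gives $\lambda_T\boldsymbol\beta^{\mathsf T}\boldsymbol\gamma<\lambda_T\boldsymbol\beta^{\mathsf T}\boldsymbol\gamma$, a contradiction.

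Thus stopping at $t$ with $\theta\le s$ implies $\Pi_t\le s^{\mu+t}$. By Lemma 4, this has probability $\lesssim\sigma^{2\mu}$ for $s=\eta$, and probability $\lesssim\sigma^{4\mu+2t}\le\sigma^{2\mu+2}$ for $s=\eta^2$. Sum over $t$. $\blacksquare$

**Proof of achievability.** Algorithm 1 uses $t+(T-t-1)+1=T$ products. The event $\sigma\|\mathbf w\|>\eta$ has probability smaller than every power of $\sigma$, so we consider errors outside it.

Two facts will be used. First,
$$\mathbf z\in\mathcal C\setminus\mathcal W\quad\Longrightarrow\quad r_t(\mathbf z)\ge\theta.\tag{7}$$
Second, given $\mathbf x$, $\mathbf w$, the stopping time, and the rows already read, the unread rows remain i.i.d. Gaussian. There are $N_r-t\ge2$ of them. Every error falls into one of five cases.

1. **Step 3, with $\mathbf x\in\mathcal W$.** Then $\|\mathbf H(\mathbf x-\hat{\mathbf x})\|\le2\eta$. By (5), this has probability $\lesssim\sigma^{2N_r}$.

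2. **Step 3, with $\mathbf x\notin\mathcal W$.** By (7), $\theta\le\eta$. The candidate $\mathbf z\in\mathcal V$ that triggered Step 3 differs from $\mathbf x$ and satisfies $\|\mathbf R\mathbf H(\mathbf x-\mathbf z)\|\le2\sqrt\eta$. With at least two unread rows, the conditional probability that such a candidate exists is at most $C\eta^2$. By Lemma 5, this case has probability $\lesssim\sigma^{2\mu+2}$.

3. **Step 4, with $\mathbf x\in\mathcal V$.** Then $\theta<\|\mathbf y-\mathbf H\mathbf x\|^2\le\eta^2$. By Lemma 5, this has probability $\lesssim\sigma^{2\mu+2}$.

In the remaining cases, Step 4 is used and $\mathbf x\notin\mathcal V$. Its objective is at most $\eta^2$ at $\mathbf x$, so
$$r_t(\hat{\mathbf x})\le\eta,\qquad|\mathbf u^*(\mathbf y-\mathbf H\hat{\mathbf x})|\le\eta.\tag{8}$$

4. **$\hat{\mathbf x}=a\mathbf x+\mathbf v$ with $\mathbf v\in\mathcal V$.** The coefficient $a$ lies in a fixed finite set, because $\mathcal V$ is spanned by candidates. The vector $\mathbf q$ of the pair $(\mathbf x,\hat{\mathbf x})$ has $|\mathbf u^*\mathbf q|\le C\eta$. By (2), $\|\mathbf R\mathbf q\|\le C\eta$, and hence $\|\mathbf R(\mathbf y-\mathbf H\hat{\mathbf x})\|\le C\eta$. Together with (8), this gives $\|\mathbf H(\mathbf x-\hat{\mathbf x})\|\le C\eta$, which has probability $\lesssim\sigma^{2N_r}$.

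5. **$\hat{\mathbf x}\notin\mathcal V+\mathbb C\mathbf x$.** Since $\mathcal V$ has codimension one in $\mathcal W$, the vectors $\mathbf x$ and $\hat{\mathbf x}$ cannot both lie in $\mathcal W$. Thus $\theta\le\eta$ by (7) and (8). Also, $|\mathbf u^*\mathbf H(\mathbf x-\hat{\mathbf x})|\le2\eta$. Condition additionally on the restriction of $\mathbf R\mathbf H$ to $\mathcal V+\mathbb C\mathbf x$. This determines $\mathbf y$ and $\mathbf u$. For each candidate $\mathbf z$ outside that subspace, $\mathbf u^*\mathbf H(\mathbf x-\mathbf z)$ remains complex Gaussian, with variance $\operatorname{dist}(\mathbf z,\mathcal V+\mathbb C\mathbf x)^2\ge c$. Its modulus is at most $2\eta$ with probability at most $C\eta^2$. By Lemma 5, this case has probability $\lesssim\sigma^{2\mu+2}$.

Therefore $P_e(\sigma)\lesssim\sigma^{2\min\{N_r,\mu+1\}}$, which completes the proof of Theorem 1. $\blacksquare$

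## Appendix C: Proof of Theorem 2(b)

**Proof Sketch:** We bound the error of Algorithm 2, implement it in (1) with Borel processors, and replace those processors by MLPs. Four feature columns maintain a record shared by all antennas. The implementation borrows channel inversion from over-the-air computation [13] and sum encodings of sets from [14].

**Lemma 6.** *Algorithm 2 has $P_e(\sigma)\le C\sigma^{2\min\{N_r,\,m^2\ell(\ell+1)/2\}}$. This holds even if the row order and the tie-breaking depend on $(\mathbf H,\mathbf y)$.*

*Proof.* Condition on $\mathbf x$ and $\mathbf w$. If $\mathbf x$ lies in the final span, an error implies the event in (5) with $s=2\sigma\|\mathbf w\|$.

Otherwise, $\mathbf x$ and the $m\ell$ selected candidates are linearly independent, and so are the differences $\mathbf x-\mathbf z$. Each candidate $\mathbf z$ selected at stage $s$ was preferred to $\mathbf x$. It therefore satisfies $|\mathbf h_\tau(\mathbf x-\mathbf z)|\le2\sigma\|\mathbf w\|$ on all $\min\{sm,N_r\}$ rows read by then. The number of these inequalities is
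$$n=\sum_{s=1}^\ell m\min\{sm,N_r\}\ge\min\{N_r,\ m^2\ell(\ell+1)/2\}.$$
For a fixed row order and fixed selected candidates, the $n$ variables have a bounded joint density. The inequalities then hold with probability at most $C(\sigma\|\mathbf w\|)^{2n}$. Sum over the finitely many choices and average over $\mathbf w$. $\blacksquare$

We need two coding facts. First, a fixed number of reals can be encoded in one real by a Borel injection. Second, there is a Borel map $\kappa:\mathbb R^d\to\mathbb R$ such that a finite sum $\sum_j\kappa(\mathbf f_j)$ determines the multiset $\{\mathbf f_j\}$. To obtain $\kappa$, compose a Borel injection of $\mathbb R^d$ into $(0,\infty)$ with
$$s\mapsto\sum_{n\ge0}2^{2^{\lfloor ns\rfloor}}/2^{2^{n^2}},$$
whose values are algebraically independent over the rationals [15]. The decoding maps are Borel, because a Borel injection between standard Borel spaces has a Borel image and a Borel inverse [16, Sec. 15.A].

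**Lemma 7.** *Let $m=d-4\ge1$, $\ell=L-12\ge1$, and $\epsilon>0$. There are Borel row-wise processors for which (1) outputs the one-hot logits of Algorithm 2, with some row order and tie-breaking, with probability at least $1-\epsilon$ at $\sigma=1$.*

*Proof.* Call the row and column indices of $\mathbf G$ *receive nodes* and *transmit nodes*. A node *sends* the output of its processor. Almost surely, the entries of $\bar{\mathbf y}$ are distinct and those of $\mathbf G\mathbf 1$ are nonzero. Almost surely also, the entries within each row or column of $\mathbf G$ have distinct nonzero absolute values.

Let $i^*$ maximize $\bar y_i$, and put $a_j=G_{i^*j}$. Let $j^*$ maximize $a_j$, and put $b_i=G_{ij^*}$. The numbers $\bar y_i$ and $a_j$ serve as node labels. Any processor output left unspecified below is zero.

*Step 1: Selecting $i^*$.* In iteration 1, receive node $i$ sends $e^{\alpha\bar y_i}$ in column 3 and $\bar y_ie^{\alpha\bar y_i}$ in column 4. At every transmit node, $Z^{(1)}_{j4}/Z^{(1)}_{j3}\to\bar y_{i^*}$ almost surely as $\alpha\to\infty$. Each transmit node rounds this ratio down to a multiple of $\omega$.

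Choose $\omega$ small and then $\alpha$ large. With probability at least $1-\epsilon$, all transmit nodes obtain the same value $y_0$, and $i^*$ is the only index with $\bar y_i\ge y_0$. We work on this event.

*Step 2: A shared record.* We maintain a real number $B_t$, known to every transmit node in iteration $t$ and to every receive node in iteration $t+1$. Set $B_1=B_2=y_0$. For $t\ge2$, let $B_{t+1}$ encode $B_t$ and the multiset of rows of $\mathbf Z^{(t)}$.

In its first four columns, transmit node $j$ sends
$$\big(B_tg_j,\ \ g_j,\ \ \kappa(\mathbf Z^{(t)}_{j:})/a_j,\ \ 0\big).$$
Here $\mathbf g=\mathbf 1$ for $t\le2$ and $\mathbf g=\mathbf e_{j^*}$ for $t\ge3$. The third entry is replaced by zero when $t=1$.

From columns 4, 2, and 1 of $\mathbf F^{(t+1)}$, receive node $i$ recovers $\bar y_i$, $(\mathbf G\mathbf g)_i$, and $B_t$, in that order. It therefore knows whether it is $i^*$. For $t\ge2$, node $i^*$ also recovers $\sum_j\kappa(\mathbf Z^{(t)}_{j:})$ from column 3 and forms $B_{t+1}$.

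Among the receive nodes, only $i^*$ uses columns 1 and 2. It sends $(B_2,1)$ in iteration 2 and $(B_t-B_{t-1},0)$ in iteration $t\ge3$. By the accumulation in (1), row $j$ of $\mathbf Z^{(t)}$ begins with $(a_jB_t,a_j)$ for all $t\ge2$. Transmit node $j$ thus knows $B_t$ and $a_j$. Since $B_3$ contains all the $a_j$, it knows from iteration 3 onward whether it is $j^*$. This closes the induction.

For $t\ge4$, receive node $i$ knows $b_i$ and sends $\kappa(\mathbf F^{(t)}_{i:})/b_i$ in column 3. Then
$$Z^{(t)}_{j^*3}-Z^{(t-1)}_{j^*3}=\sum_i\kappa(\mathbf F^{(t)}_{i:}),$$
so $B_{t+1}$ also determines the rows of $\mathbf F^{(t)}$. Every recorded row contains the label of its node. In particular, $B_5$ contains all the $\bar y_i$.

Order the nodes by their labels. The remaining $m$ columns can now carry any requests determined by the record, since each node can compute its own entries. For $t\ge3$, a backward product sent in iteration $t$ is recorded in $B_{t+1}$, and a forward product is recorded in $B_{t+2}$.

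*Step 3: Complex structure.* Let $\mathbf J_K$ and $\mathbf J_N$ be the signed permutation matrices that represent multiplication by $\sqrt{-1}$, so that $\mathbf G\mathbf J_K=\mathbf J_N\mathbf G$. We recover them in the label order, up to a common sign.

- In iteration 3, request $\mathbf G\mathbf a$. Almost surely, its only zero is at the other real row $i'$ of the antenna containing $i^*$. Hence $B_5$ identifies $i'$.
- In iteration 6, read row $i'$. It equals $\mathbf a^{\mathsf T}(\varsigma\mathbf J_K)$ for a sign $\varsigma$. Since the $|a_j|$ are distinct and nonzero, $B_7$ determines $\varsigma\mathbf J_K$.
- In iteration 7, request $\mathbf G(\varsigma\mathbf J_K\mathbf e_{j^*})=\varsigma\mathbf J_N\mathbf b$. In the same way, $B_9$ determines $\varsigma\mathbf J_N$.

One real backward product now reveals both real rows of an antenna, and one real forward product reveals $\mathbf G$ on a complex line. Residual norms and complex spans do not depend on $\varsigma$. The real candidate set is a Cartesian power of one alphabet, so it is unchanged by reordering the nodes.

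*Step 4: Detection.* For $s=1,\dots,\ell$, perform the backward products of stage $s$ of Algorithm 2 in iteration $9+s$, and its forward products in iteration $10+s$. The row requests need only $B_9$. The forward requests need only the rows read so far, which are in $B_{10+s}$. All answers are in $B_{12+\ell}=B_L$. Each transmit node can therefore compute the decision and output the one-hot logits of its own coordinate. $\blacksquare$

**Proof of Theorem 2(b).** MLPs with one hidden layer and a continuous nonpolynomial activation approximate continuous functions uniformly on compact sets [17]. By Lusin's theorem, they approximate any Borel function in probability under any input law.

At $\sigma=1$, replace the processors of Lemma 7 one at a time, starting with the last. When a processor is replaced, its inputs are unchanged and all later processors are continuous. Approximate it in probability under the average of its input laws over the nodes. The final logits then converge in probability, by the continuous mapping theorem. After $2L$ replacements, we obtain a ChannelNet-MLP whose decision differs from that of Algorithm 2 with probability at most $2\epsilon$.

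For $\sigma\in[\sigma_0,1]$, the density of $(\mathbf x,\mathbf H,\mathbf y)$ is at most $\sigma_0^{-2N_r}$ times its density at $\sigma=1$. Take $2\epsilon=\sigma_0^{4N_r}$. The disagreement probability is then at most $\sigma_0^{2N_r}\le\sigma^{2D^-}$ throughout this range. Lemma 6, whose constant does not depend on $\sigma_0$, completes the proof. $\blacksquare$

## Appendix D: Proofs of the Corollaries

**Proof of Corollary 1.** For the positive eigenvector $\boldsymbol\beta$, the identity $\lambda_T=\boldsymbol\beta^{\mathsf T}\mathbf A_T\mathbf 1/\boldsymbol\beta^{\mathsf T}\mathbf 1$ expresses $\lambda_T$ as an average of the row sums with positive weights. For $T\ge3$, the first row sum $T-1$ is below $T(T-1)/2$. This gives the strict inequality.

The matrix $\mathbf M=\mathbf A_T+\operatorname{diag}(1,\dots,T)$ has entries $\min\{i,j\}$. Its inverse is tridiagonal, with diagonal $(2,\dots,2,1)$ and adjacent entries $-1$. The positive vector with entries $\sin\frac{i\pi}{2T+1}$ is an eigenvector of this inverse, with eigenvalue $4\sin^2\frac\pi{4T+2}$. The reciprocal is therefore the largest eigenvalue of $\mathbf M$, and Weyl's inequality gives
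$$\Big|\lambda_T-\frac1{4\sin^2\frac\pi{4T+2}}\Big|\le T.$$
Hence $\lambda_T=4T^2/\pi^2+O(T)$. The product counts follow from Theorem 1. $\blacksquare$

**Proof of Corollary 2.** (a) The probability that a detector disagrees with ML differs from its error probability by at most the ML error probability, which is at most $C\sigma^{2N_r}$. Apply Theorem 2.

(b) If $dL\le\sqrt{2N_r}-1$, then $d(L-1)\le N_t-2$ and $D^+\le dL(dL+1)/2<N_r$. Letting $\sigma_0\to0$, Theorem 2(a) shows that $(d,L)$ is not a full-diversity size. Conversely, take $d-4=L-12=\lceil(2N_r)^{1/4}\rceil$. Then $D^-=N_r$ and $dL=\sqrt{2N_r}+O(N_r^{1/4})$. $\blacksquare$
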